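# The Price of Zero-Shot Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot quantization compresses a pre-trained model without its data, by training the quantized model against a generator that searches for inputs on which the two disagree. Existing analyses ❶ do not say how many bits the missing data costs, and ❷ reach only approximate stationary points, under strong conditions on the generator. We resolve both issues for every discrepancy that is convex in the weights. With $d$ weights and $N$ possible inputs, accuracy on every input costs at most
$$\tfrac12\log_2\min\{d,\ln(e+N/d)\}+\mathcal O(1)$$
more bits per weight than the best data-aware vector quantizer needs for average accuracy on the hardest data distribution. The bound is tight for all $N$ and $d$. For large input spaces, a first-order algorithm attains it with mixed-precision weights against an arbitrary generator. The number of bits is governed by the volume of the low-loss basin: a convex basin occupying a fraction $2^{-\sigma d}$ of weight space contains a fixed-point model of average bit-width at most $\sigma+\log_2(2/\ln2)$, and this constant is optimal.

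## 1 Introduction

Storing the weights of a pre-trained language model in a few bits is a standard way to reduce the cost of serving it. The most accurate methods, such as GPTQ (Frantar et al., 2023), use calibration data to steer rounding errors into directions that the data does not excite. Such data is often private or unavailable.

Zero-shot quantization replaces the data by a generator. In the ZSAQ framework of Zhu et al. (2023), the generator maximizes the discrepancy between the original and quantized models, while the quantized model minimizes both the discrepancy and its sharpness. On GLUE, this performs about as well as training on the true data. Their analysis concerns stationarity up to an additive quantization term, under a Polyak–Łojasiewicz (PL) condition on the generator. Two questions remain. ❶ How many more bits does it take to withstand every generator than to fit one known data distribution? ❷ Can training reach that number, given that the weights are discrete and that a search over text has no reason to satisfy a PL condition?

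We answer both by measuring sharpness through the volume of the set of acceptable weights. Question ❶ becomes a minimax problem for volumes, which we solve using a least favorable distribution of synthetic inputs. For question ❷, we train the rounding scheme in place of the weights. Its steps and its error feedback form one triangular matrix, on which a bit budget is a convex constraint.

Our contributions are as follows.

1. We determine the price of zero-shot quantization, up to a universal additive constant, for all convex discrepancies and all $N,d$ (Theorem 4.1).
2. We give an algorithm that any generator defeats in at most an $\mathcal O(1/T)$ fraction of $T$ rounds, at a near-optimal bit-width (Theorem 4.2).
3. We find the sharp constant with which basin volume converts into fixed-point bits (Theorem 4.3).

## 2 Related Works

**Zero-shot quantization.** Synthetic calibration data (Cai et al., 2020) and adversarial generators (Choi et al., 2020) were developed for vision models. Zhu et al. (2023) brought the adversarial approach to language models. Zhao et al. (2026) show that lowering the calibration loss can raise the loss on new inputs, and propose a distributionally robust refinement. We know of no earlier tight bound on the number of bits that this robustness requires.

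**Theory of post-training quantization.** Chee et al. (2023) and Zhang et al. (2025) analyze rounding with linear error feedback, including the stochastic version used below. Chee et al. (2025) bound the number of real samples needed under a low-rank condition. For a known quadratic loss, WaterSIC is within 0.255 bit of the rate–distortion limit at high rate (Lifar et al., 2026), and Birnick and Saab (2026) treat Kronecker-factored Hessians. Closest in spirit, Harbuzova et al. (2026) show for Gaussian weights that hiding the input covariance from the *decoder* costs at most 0.11 bit. We hide the data from the *encoder* as well, and allow any convex loss.

**Sharpness and precision.** The idea that flat minima need few bits goes back to Hinton and van Camp (1993) and Hochreiter and Schmidhuber (1997), who use product Gaussians and axis-parallel boxes. Sharpness-aware minimization (SAM; Foret et al., 2021) uses a ball. Theorem 4.3 uses the whole basin, whatever its orientation. Bambah and Woods (1971) showed that a union of rectangular lattices meets all large convex sets, with a dimension-dependent constant. Learning precision by gradient descent appears in Esser et al. (2020) and Défossez et al. (2022).

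**Convex geometry.** For squared linear losses, the upper bound of Theorem 4.1 can be derived from optimal design (Kiefer and Wolfowitz, 1960) and the volume bound for intersections of slabs (Carl and Pajor, 1988; Gluskin, 1989; Ball and Pajor, 1990). Our theorem extends that bound to arbitrary convex losses, with no symmetry. It uses the slicing theorem (Klartag and Lehec, 2025) and an auxiliary strongly log-concave measure; Letwin et al. (2026) study such measures in connection with lattice covering. Fitting a Gaussian to a norm under determinant constraints, and then rounding with subgaussian errors, follows Dadush et al. (2018).

## 3 Methodology

**Network quantization.** Let $d\ge2$ and $\Omega=[-\frac12,\frac12]^d$. The pre-trained model $\mathcal P$ has weights $\omega$, scaled to lie in the interior of $\Omega$. A signed fixed-point number of bit-width $b\ge1$ is an element of
$$2^{1-b}\{-2^{b-1},\dots,2^{b-1}-1\}=2^{1-b}\mathbb Z\cap[-1,1).$$
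A mixed-precision model $\hat\omega$ gives weight $i$ a bit-width $b_i$. Its *average bit-width* is $\frac1d\sum_ib_i$.

**Generative adversarial learning.** Let $\mathcal X$ be the set of $N$ inputs that a generator can produce. For a divergence $\mathcal D$ and a tolerance $\varepsilon$, the normalized loss of a weight error $u=\hat\omega-\omega$ on input $x$ is
$$f_x(u)=\mathcal D\big(\mathcal P(x),\mathcal Q(\omega+u;x)\big)/\varepsilon ,$$
where $\mathcal Q$ is the quantized model. Write $\Phi=\max_xf_x$, and $f_\mu=\mathbb E_{x\sim\mu}f_x$ for a distribution $\mu$ on $\mathcal X$. The *zero-shot basin* and the *data-aware basin* are
$$K=\{u\in\Omega:\Phi(u)\le1\},\qquad K_\mu=\{u\in\Omega:f_\mu(u)\le1\}.$$
A quantizer that knows $\mu$ must produce an error in $K_\mu$. A model that meets the tolerance against every generator must have its error in $K=\bigcap_\mu K_\mu$. We encode the constraint $u\in\Omega$ by one extra loss, $f_0(u)=2\|u\|_\infty$.

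**Volumetric sharpness.** For $V\subseteq\Omega$ with volume $|V|$, set
$$S(V)=-\tfrac1d\log_2|V|,\qquad S_{\rm zs}=S(K),\qquad S_{\rm data}=\sup_\mu S(K_\mu).$$

**Remark.** SAM measures the radius $r$ of the largest centered ball in the basin. For $r\le\frac12$, the losses $u_1^2/r^2$ and $\|u\|^2/r^2$ have the same radius. Their volumetric sharpnesses are $\frac1d\log_2\frac1{2r}$ and at least $\log_2\frac1{2r}$, respectively.

**Algorithm.** A rounding scheme consists of a shift $a\in\mathbb R^d$ and a lower-triangular matrix $A$. For a budget $B\ge2$, we restrict $A$ to the closed convex set
$$\mathcal A_B=\Big\{A\text{ lower triangular}:\ 0<A_{ii}\le1,\ \ \tfrac1d\textstyle\sum_i\log_2(1/A_{ii})\le B-2\Big\}.$$
Let $s_i=2^{1-b_i}$ be the largest power of two not exceeding $A_{ii}$. Then $b_i\ge1$ and $\frac1d\sum_ib_i<B$.

For $i=1,\dots,d$, let $\hat\omega_i$ be the unbiased random rounding of
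$$y_i=\omega_i+a_i+\textstyle\sum_{j<i}A_{ij}\zeta_j$$
to an adjacent point of $s_i\mathbb Z$, and put $\zeta_i=(\hat\omega_i-y_i)/A_{ii}$. By construction,
$$\hat\omega-\omega=a+A\zeta,\qquad|\zeta_i|\le1,\qquad\mathbb E[\zeta_i\mid\zeta_1,\dots,\zeta_{i-1}]=0.\tag{1}$$
Training differentiates through (1) with $\zeta$ held fixed.

> **Algorithm 1: Adversarial learning of a rounding scheme**
>
> **Input:** weights $\omega$, generator $\mathcal G$, budget $B$, learning rate $\eta$.
>
> **Initialize:** $a=0$ and $A=2^{2-B}I$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $(\hat\omega,\zeta)$ as above and set $u=\hat\omega-\omega$.
> 2. If $u\notin\Omega$, set $x=0$. Otherwise show $\hat\omega$ to $\mathcal G$ and receive $x\in\mathcal X$.
> 3. If $f_x(u)\le1$, *accept* $\hat\omega$.
> 4. Otherwise *reject* it. Take $g\in\partial f_x(u)$, set $v=g/\langle g,u\rangle$, and update
> $$a\leftarrow a-\eta v,\qquad A\leftarrow\Pi_{\mathcal A_B}\big(A-\eta\,\mathrm{tril}(v\zeta^\top)\big).$$
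>
> **Output:** any accepted $\hat\omega$.

Here tril keeps the lower triangle, and the Euclidean projection $\Pi_{\mathcal A_B}$ changes only the diagonal. A round needs at most one generator call, one subgradient, $\mathcal O(d^2)$ arithmetic operations and this projection. Accepted models lie in $(-1,1)^d$, so they need no clamping.

## 4 Optimization

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Assumption 4.1.** Each $f_x:\mathbb R^d\to[0,\infty)$ is convex, and $f_x(0)=0$.

**Assumption 4.2.** We know a radius $r>0$ such that $\{u:\|u\|\le r\}\subseteq K$.

**Remark.** Assumption 4.1 covers layer-wise reconstruction in any norm and every positive semidefinite Hessian proxy. It also covers the squared error and KL divergence of a linearized network. If the losses are only $l$-smooth, as in Zhu et al. (2023), our results apply to the damped losses $f_x+\frac l2\|u\|^2$. The accuracy guarantee then holds for the true losses, while the bit benchmarks refer to the damped ones.

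**Definition 4.1.** The *rate* $R(V)$ is $\frac1d\log_2$ of the smallest size of a codebook in $\mathbb R^d$ that contains, for every $\omega\in\Omega$, a point of $\omega+V$. Put
$$R_{\rm zs}=R(K),\qquad R_{\rm data}=\sup_\mu R(K_\mu).$$

**Remark.** When the losses depend only on the weight error, as in layer-wise reconstruction, these are the optimal storage costs per weight. The data-aware codebook may be an arbitrary vector quantizer designed for $\mu$. Statements about $S$ and about bit-widths hold for each fixed $\omega$, even if the losses depend on it.

**Lemma 4.1.** Every convex body $V\subseteq\Omega$ satisfies $S(V)\le R(V)\le S(V)+\log_26$.

**Theorem 4.1 (the price of zero-shot quantization).** Let
$$\Gamma(N,d)=\tfrac12\log_2\min\{d,\ \ln(e+N/d)\}.$$
Under Assumption 4.1,
$$0\le S_{\rm zs}-S_{\rm data}\le\Gamma(N,d)+C,\qquad0\le R_{\rm zs}-R_{\rm data}\le\Gamma(N,d)+C.$$
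Conversely, for all $N$ and $d$ there is a single linear neuron with squared error for which $R_{\rm zs}-R_{\rm data}\ge\Gamma(N,d)-C$.

**Remark.** The worst-case price is bounded when $N=\mathcal O(d)$. For all prompts of length $\ell$ over a vocabulary of size $M$, it is at most $\frac12\log_2(\ell\ln M)+C$, whatever the model size.

**Theorem 4.2 (convergence against any generator).** Suppose Assumptions 4.1 and 4.2 hold. Let $\eta=r^2/(2(d+1))$ and $0<\delta\le\frac12$. Assume that at least one of the following holds:
$$\text{(a)}\quad B\ge S_{\rm data}+\tfrac12\log_2\min\{d,\ln(NdT/\delta)\}+C;$$
$$\text{(b)}\quad B\ge S_{\rm zs}+\tfrac12\log_2\ln(dT/\delta)+C.$$
Then for every generator, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\frac{\#\{\text{rejected rounds}\}}T\le\frac{8d(d+1)}{r^2\,T}.$$

**Remark.** The generator may be adaptive, heuristic or computationally unbounded. Take $T=\lfloor8d(d+1)/r^2\rfloor+1$. With probability at least $1-\delta$, the algorithm outputs a model of average bit-width below $B$ on which the generator has failed. If the generator is *exact*, meaning that it finds a violating input whenever one exists, that model is accurate on every input.

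When $N\ge dT/\delta$, a budget of $R_{\rm data}+\Gamma(N,d)+C$ satisfies (a), matching Theorem 4.1. By (b), the algorithm also competes with the best zero-shot code on each instance. Thus the SAM radius controls the running time, but enters the budget only through a double logarithm.

The next theorem removes that double logarithm when the generator is exact.

**Theorem 4.3 (volume converts into bits).** Let $\gamma=\log_2(2/\ln2)=1.528\ldots$

1. Every convex body $V\subset(-1,1)^d$ with $|V|\ge2^d\,2^{-\sigma d}$ contains a point of average bit-width at most $\sigma+\gamma$.
2. No smaller constant works in all dimensions.
3. Given $\sigma$ and a separation oracle for $V$, a point of $V$ of average bit-width at most $\sigma+\gamma+\nu$ can be found in randomized time polynomial in $d$, $\sigma$ and $1/\nu$.

**Remark.** For $V=\omega+K$ we have $\sigma=S_{\rm zs}+1$. An exact generator that can be queried at unquantized weights supplies the oracle, through subgradients. We then obtain, in polynomial time, a model accurate on every input with average bit-width at most $S_{\rm zs}+2.53\le R_{\rm zs}+2.53$. All proofs are in the Appendix.

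## 5 Analysis and Discussion

**When is zero-shot quantization nearly free?** The lower bound of Theorem 4.1 uses a single output. When many neurons share an input, a generator cannot align with all their errors at once.

**Proposition 5.1.** Consider a linear layer with $n$ inputs and $k$ outputs, so that $u\in\mathbb R^{k\times n}$ and $f_x(u)=\|ux\|^2/\varepsilon$. For every finite input set,
$$R_{\rm zs}-R_{\rm data}\le\log_2\big(1+\sqrt{n/k}\big)+C.$$

For layers of bounded aspect ratio, the price is therefore a constant.

**Is convexity needed?** Without it, the price can be exponentially larger.

**Proposition 5.2.** Let $N=nd$ with $n\ge2$. There are nonnegative losses vanishing at $0$ with $R_{\rm data}\le\log_23$ and $R_{\rm zs}\ge\log_2(1+N/d)$.

## 6 Conclusion

For convex discrepancies, the volume of the basin determines the cost of quantization up to a constant number of bits per weight. Replacing the data by an adversarial generator adds at most $\Gamma(N,d)+\mathcal O(1)$ bits, and some models require this. For large input spaces, training the rounding scheme reaches the bound with no assumption on the generator.

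## Limitations

The benchmark $R_{\rm data}$ refers to the hardest distribution on $\mathcal X$, which no data-free method can exclude. A particular dataset may be much easier. Nonconvex networks are covered only through layer-wise, linearized or damped losses. We have not optimized $C$, and we report no experiments.

Our algorithms use mixed precision, and we do not determine the price on a prescribed uniform grid. Average bit-width excludes the list $(b_i)$, which costs at most $\log_2(eB)$ further bits per weight to store. The rates in Theorem 4.1 count all stored information about $\omega$, and Appendix A.4 shows that one list can serve all $\omega$ at the budgets of Theorem 4.2.

## A Appendix

### A.1 Preliminaries

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. A random vector is *isotropic* if it has mean zero and identity covariance. We write $h$ and $H$ for differential and discrete entropy in nats, and $G$ for a standard Gaussian vector. We use four known results.

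**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density on $\mathbb R$ with variance one is at most one (Lovász and Vempala, 2007).

**(F2)** Let $W$ have density proportional to $e^{-\|y\|^2/2-g(y)}$ with $g$ convex, and let $\psi$ be $\ell$-Lipschitz. Then $\mathbb Ee^{s(\psi(W)-\mathbb E\psi(W))}\le e^{s^2\ell^2/2}$ for all $s$ (see Ledoux, 2001).

**(F3)** An isotropic log-concave $Y$ in $\mathbb R^d$ has density at most $C^d$ (Klartag and Lehec, 2025). In particular, $h(Y)\ge-Cd$.

**(F4)** For such $Y$ and any gauge $\psi$, we have $\mathbb E\psi(G)\le C\sqrt{\ln d}\;\mathbb E\psi(Y)$. This is Theorem 1.5 of Bizeul and Klartag (2025), combined with the boundedness of the KLS constant (Bizeul et al., 2026, Theorem 1.1). Only Theorem 4.2 uses it.

**Proof of Lemma 4.1.** A codebook gives a covering of $\Omega$ by translates of $-V$, so its size is at least $1/|V|$.

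For the upper bound, $\int_V|V\cap(2z-V)|\,dz=2^{-d}|V|^2$. Hence for some $z$, the symmetric convex set $V_0=(V-z)\cap(z-V)$ has volume at least $2^{-d}|V|$. Also $V_0\subseteq\frac12(V-V)\subseteq\Omega$.

Choose a maximal set of points $q\in\Omega$ for which the sets $q+\frac12V_0$ are disjoint. These sets lie in $\frac32\Omega$, so there are at most $6^d/|V|$ of them. By maximality, each $\omega\in\Omega$ has a $q$ with $q-\omega\in V_0$, and then $q+z\in\omega+V$. ∎

### A.2 The Least Favorable Distribution

**Lemma A.1.** Let $(g_x)$ be finitely many nonnegative convex functions on $\mathbb R^d$ vanishing at $0$. Let $\beta$ be either the function equal to $0$ on $\Omega$ and $+\infty$ elsewhere, or $\|y\|^2/2$. In the second case assume that the $g_x$ grow at most polynomially. Let the distribution $\mu$ minimize
$$Z(\mu)=\int e^{-\beta-d\,g_\mu},\qquad g_\mu=\mathbb E_{x\sim\mu}g_x,$$
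and let $W$ have density $e^{-\beta-d\,g_\mu}/Z(\mu)$. Then $\mathbb Eg_x(W)\le1$ for every $x$.

*Proof.* A minimizer exists by continuity. The derivative of $Z((1-t)\mu+t\delta_x)$ at $t=0$ is $d\,Z(\mu)\,\mathbb E[g_\mu(W)-g_x(W)]$, and it is nonnegative. So it suffices to show $\mathbb Eg_\mu(W)\le1$.

Put $g=\beta+d\,g_\mu$ and $Z=Z(\mu)$. For $0<t<1$, convexity gives $g(ty)\le tg(y)$. Therefore
$$t^{-d}Z=\int e^{-g(ty)}dy\ge Z\,\mathbb Ee^{(1-t)g(W)}\ge Ze^{(1-t)\mathbb Eg(W)}.$$
Letting $t\to1$ gives $\mathbb Eg(W)\le d$. Since $\beta\ge0$, the claim follows. ∎

**Lemma A.2.** Under Assumption 4.1, there are a vector $m$, a lower-triangular matrix $L$, an isotropic log-concave vector $Y$, and gauges $\psi_x$ for $x\in\mathcal X\cup\{0\}$, with the following properties.

1. $\|m\|^2+\|L\|_F^2\le d/4$, $\ 0<L_{ii}\le\frac12$, and $(\det L)^{1/d}\ge c\,2^{-S_{\rm data}}$.
2. Each $\psi_x$ is $16$-Lipschitz, and $\mathbb E\psi_x(Y)\le2$.
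3. If $\Psi(y):=\max_x\psi_x(y)\le1$, then $m+Ly\in2K$.

*Proof.* Apply Lemma A.1 on $\Omega$ to $(f_x)_{x\in\mathcal X}$, and call the resulting log-concave vector $U$. Then $\mathbb Ef_x(U)\le1$ for all $x$, including $x=0$ because $U\in\Omega$. Write $U=m+LY$, where $m=\mathbb EU$ and $LL^\top$ is the Cholesky factorization of the covariance.

The first two bounds in part 1 follow from $U\in\Omega$. The density of $U$ is at most $1/Z(\mu)$, and $Z(\mu)\ge e^{-d}|K_\mu|$. Gaussians maximize entropy for a given covariance, so
$$\ln|K_\mu|-d\le h(U)\le\tfrac d2\ln(2\pi e)+\ln\det L.$$
This proves part 1.

Let $\phi_x(y)=f_x(m+Ly)$. By Jensen's inequality, $\phi_x(0)\le1$. So the closed convex set $D_x=\{\phi_x\le2\}$ contains $0$ in its interior. Let $\psi_x$ be its Minkowski functional. If $t=\psi_x(y)>1$, then
$$2=\phi_x(y/t)\le\phi_x(y)/t+1,$$
so $t\le\phi_x(y)$. Hence $\psi_x\le1+\phi_x$, and $\mathbb E\psi_x(Y)\le2$.

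Next, $\psi_x(y)=\sup_v\langle v,y\rangle$, where $v$ ranges over the polar of $D_x$. A random variable with density at most one has absolute mean at least $\frac14$. By (F1), every such $v$ satisfies
$$2\ge\mathbb E\langle v,Y\rangle_+=\tfrac12\mathbb E|\langle v,Y\rangle|\ge\|v\|/8.$$
This proves part 2.

Finally, $\Psi(y)\le1$ gives $f_x(m+Ly)\le2$ for all $x$. Convexity and $f_x(0)=0$ then give $f_x(\frac12(m+Ly))\le1$, which proves part 3. ∎

The next lemma replaces a union bound. It is in the spirit of the entropy method of discrepancy theory (Spencer, 1985).

**Lemma A.3.** Let $W$ be log-concave and let $\psi_1,\dots,\psi_n$ be convex. Let $J_i\ge\psi_i(W)$ be discrete random variables with finite means and entropies. Then
$$\Pr\big[\psi_i(W)\le\mathbb EJ_i\text{ for all }i\big]\ge\exp\Big(-\sum_iH(J_i)\Big).$$

*Proof.* The set $\{(y,s):\psi_i(y)\le s_i\text{ for all }i\}$ is convex. By (F1), the function $F(s)=\Pr[\psi_i(W)\le s_i\text{ for all }i]$ is log-concave on $\mathbb R^n$. Also $F(j)\ge\Pr[J=j]$ for every $j$. Jensen's inequality gives
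$$\ln F(\mathbb EJ)\ge\mathbb E\ln F(J)\ge-H(J)\ge-\sum_iH(J_i).\qquad∎$$

We combine this with a standard bound. A nonnegative integer variable with mean $\theta$ has entropy at most that of the geometric law,
$$\theta\ln(1+1/\theta)+\ln(1+\theta).\tag{2}$$
This is at most $2\sqrt\theta$ for $\theta\le1$, and at most $2$ for $\theta\le2$.

### A.3 The Price of Zero-Shot Quantization

**Proof of Theorem 4.1, upper bound.** Both differences are nonnegative because $K\subseteq K_\mu$. By Lemma 4.1, it suffices to bound $S_{\rm zs}-S_{\rm data}$. Lemma A.2 gives
$$|K|^{1/d}\ge c\,2^{-S_{\rm data}}\,|\{\Psi\le1\}|^{1/d}.\tag{3}$$
The set $\{\Psi\le1\}$ contains a ball of radius $\frac1{16}$, so the last factor is at least $c/\sqrt d$. We show that it is also at least $c/\sqrt{\ln(e+N/d)}$.

*Step 1: Gaussian tails.* Apply Lemma A.1 again, now to the gauges $\psi_x$ with $\beta=\|y\|^2/2$. Let $\mu'$, $Z'$ and $W$ be the resulting distribution, integral and random vector. The Gibbs variational inequality and (F3) give
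$$\ln Z'\ge h(Y)-\tfrac12\mathbb E\|Y\|^2-d\,\mathbb E\psi_{\mu'}(Y)\ge-Cd.$$
Thus $W$ has density at most $e^{Cd}$. Moreover, $\mathbb E\psi_x(W)\le1$ for every $x$, so (F2) gives
$$\Pr[\psi_x(W)>1+t]\le e^{-t^2/512}\qquad(t\ge0).$$

*Step 2: all inputs at once.* For $\tau\ge1$, let $M_x=\lceil(\psi_x(W)-\tau)_+\rceil$. Then
$$\mathbb EM_x=\sum_{j\ge0}\Pr[\psi_x(W)>\tau+j]\le22\,e^{-(\tau-1)^2/512}.$$
Choose $\tau=C\sqrt{\ln(e+N/d)}$ with $C$ large enough that $\mathbb EM_x\le(e+N/d)^{-2}$. By (2),
$$\sum_xH(M_x)\le\frac{2(N+1)}{e+N/d}\le2d.$$
Lemma A.3 with $J_x=\tau+M_x$ now gives $\Pr[\Psi(W)\le\tau+1]\ge e^{-2d}$.

*Step 3: volume.* By the density bound, $|\{\Psi\le\tau+1\}|\ge e^{-Cd}$. Homogeneity gives $|\{\Psi\le1\}|^{1/d}\ge c/(\tau+1)$. Substituting in (3) completes the proof. ∎

**Proof of Theorem 4.1, lower bound.** If $N<4d$, then $\Gamma(N,d)\le C$ and there is nothing to prove. Otherwise put
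$$k=\min\{d,\lfloor\tfrac12\log_2(N/d)\rfloor\}\ge1,$$
and partition the coordinates into blocks with sizes in $[k,2k)$. The inputs are all vectors equal to $\pm1$ on one block and $0$ elsewhere. There are at most $d\,4^k\le N$ of them, and we repeat inputs if necessary. For an input $x$ supported on a block of size $n$, set
$$f_x(u)=16\langle x,u\rangle^2/n.$$
This is the squared error of a linear neuron on a rescaled input.

Round any $\omega\in\Omega$ to adjacent points of $\{-\frac12,0,\frac12\}$, independently in each coordinate and without bias. The error lies in $\Omega$, and its coordinates have variance at most $\frac1{16}$. Hence $\mathbb Ef_\mu(u)\le1$ for every $\mu$, and some outcome lies in $K_\mu$. Therefore $R_{\rm data}\le\log_23$.

On the other hand, $u\in K$ forces $\|u_I\|_1\le\sqrt n/4$ on each block $I$ of size $n$. This cross-polytope has volume
$$\frac{(\sqrt n/2)^n}{n!}\le\Big(\frac e{2\sqrt k}\Big)^n.$$
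So $R_{\rm zs}\ge S_{\rm zs}\ge\frac12\log_2k-\log_2(e/2)\ge\Gamma(N,d)-C$. ∎

### A.4 Convergence Analysis

The law of $\zeta$ changes during training. We therefore need a scheme that tolerates every law allowed by (1).

**Lemma A.4.** Under condition (a) or (b) of Theorem 4.2, there are $a^*\in\mathbb R^d$ and $A^*\in\mathcal A_B$ with $\|a^*\|^2+\|A^*\|_F^2\le d$ and the following property. Every martingale difference sequence $\zeta\in[-1,1]^d$ satisfies
$$\Pr\big[a^*+A^*\zeta\notin\tfrac12K\big]\le\delta/T.$$

*Proof.* Let $\xi$ be a vector of independent uniform signs, independent of $\zeta$. For every convex $\varphi$,
$$\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\xi)\le\mathbb E\varphi\big(\sqrt{\pi/2}\,G\big).\tag{4}$$
For the first inequality, replace $\zeta_d,\dots,\zeta_1$ by signs in that order. At step $i$, condition on the earlier $\zeta_j$ and the later signs. Then $\zeta_i$ has mean zero, and a convex function on $[-1,1]$ lies below its chord. The second inequality is Jensen's inequality, conditionally on the signs of $G$.

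Assume (a), and take the objects of Lemma A.2. Apply (4) to $\varphi=e^{s\psi_x}$ with $s>0$. Using (F2) for $G$ and optimizing over $s$ gives
$$\Pr\Big[\psi_x(\zeta)>\sqrt{\pi/2}\,\big(\mathbb E\psi_x(G)+16t\big)\Big]\le e^{-t^2/2}\qquad(t\ge0).$$
By (F4), $\mathbb E\psi_x(G)\le C\sqrt{\ln d}$. Also $\Psi(\zeta)\le16\sqrt d$ always. A union bound over the $N+1$ gauges shows that $\Pr[\Psi(\zeta)>\lambda]\le\delta/T$ for
$$\lambda=C\sqrt{\min\{d,\ln(NdT/\delta)\}}\ge1.$$

Set $a^*=m/4$ and $A^*=L/(4\lambda)$. If $\Psi(\zeta)\le\lambda$, part 3 of Lemma A.2 gives $a^*+A^*\zeta\in\frac12K$. Part 1 gives the norm bound, the bounds $0<A_{ii}^*\le1$, and
$$\tfrac1d\sum_i\log_2(1/A^*_{ii})\le S_{\rm data}+\log_2\lambda+C\le B-2.$$

Under (b), run the same argument for the family consisting of the single convex loss $\Phi$. This family has $N=1$ and the same basin $K$, and its value of $S_{\rm data}$ is $S_{\rm zs}$. ∎

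**Remark.** The pair $(a^*,A^*)$ depends on $\omega$ only through the losses. Suppose these depend only on the weight error, and take $T=1$ and $\delta=\frac12$. By (1), the single mixed-precision grid determined by $A^*$ then meets $\omega+K$ for every $\omega$.

**Proof of Theorem 4.2.** Conditionally on earlier rounds, the vector $\zeta$ of each round satisfies (1). By Lemma A.4 and a union bound, with probability at least $1-\delta$ we have $a^*+A^*\zeta\in\frac12K$ in all $T$ rounds. On this event we use the perceptron argument (Novikoff, 1962).

Consider a rejected round. Convexity gives $\langle g,u\rangle\ge f_x(u)>1$, so $v$ is well defined and $\langle v,u\rangle=1$. For $z\in K$,
$$\langle g,z-u\rangle\le f_x(z)-f_x(u)<0,$$
so $\langle v,z\rangle\le1$. Assumption 4.2 then gives $\|v\|\le1/r$.

Write $\Theta=(a,A)$, $\Theta^*=(a^*,A^*)$ and $E=(v,\mathrm{tril}(v\zeta^\top))$. Then $\|E\|^2\le(d+1)/r^2$. By (1),
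$$\langle E,\Theta-\Theta^*\rangle=\langle v,u\rangle-\langle v,a^*+A^*\zeta\rangle\ge\tfrac12.$$
Projection onto $\mathcal A_B$ does not increase the distance to $A^*$. The updated pair $\Theta^+$ therefore satisfies
$$\|\Theta^+-\Theta^*\|^2\le\|\Theta-\Theta^*\|^2-\eta+\frac{\eta^2(d+1)}{r^2}=\|\Theta-\Theta^*\|^2-\frac\eta2.$$

Accepted rounds leave $\Theta$ unchanged. Initially $\|\Theta\|^2\le d$ and $\langle\Theta,\Theta^*\rangle\ge0$, so the squared distance is at most $2d$. Hence at most $4d/\eta=8d(d+1)/r^2$ rounds are rejected. ∎

### A.5 From Volume to Bits

Put $c_*=\frac12\ln2=2^{-\gamma}$.

**Lemma A.5.** Let $p$ be a log-concave probability density that is positive exactly on a bounded open interval $I$. For every $c'\in(0,c_*)$, there are $t\in2^{\mathbb Z}$ and a closed interval of length $t$ inside $I$ on which $p\ge c'/t$.

*Proof.* For $t>0$ define
$$p^*(t)=\sup_z\min\{p(z),p(z+t)\}=\sup_z\min_{[z,z+t]}p.$$
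This function is nonincreasing and log-concave, and it vanishes exactly for $t\ge|I|$. For $y\ge0$, we have $p^*(t)>y$ if and only if the open interval $\{p>y\}$ is longer than $t$. Hence $\int_0^\infty p^*=1$. Let $\kappa=\sup_{t\in2^{\mathbb Z}}t\,p^*(t)$. It suffices to prove $\int_0^\infty p^*\le2\kappa/\ln2$.

Let $\alpha(t)$ be minus the right derivative of $\ln p^*$, with $\alpha(t)=\infty$ for $t\ge|I|$. It is nonnegative and nondecreasing. So there is a largest power of two $t_0$ with $t_0\alpha(t_0)\le\ln2$. Rescaling by a power of two preserves $\kappa$, so we may assume $t_0=1$. Then
$$p^*(1)\le\kappa,\qquad p^*(2)\le\kappa/2,\qquad\alpha(1)\le\ln2<2\alpha(2).$$

Suppose first that $\alpha(2)\le\ln2$, and put $y=2\alpha(2)\in[\ln2,2\ln2]$. The tangent to $\ln p^*$ at $2$ gives $\int_0^\infty p^*\le\kappa e^y/y$. The function $e^y/y$ is convex and equals $2/\ln2$ at both endpoints, which proves the claim in this case.

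If $\alpha(2)>\ln2$, use the tangent at $1$ on $(0,2)$, and the bound $p^*(t)\le\frac\kappa2\,2^{2-t}$ beyond $2$. The integral $\int_{-1}^1e^{\alpha s}ds$ increases with $\alpha\ge0$, so
$$\int_0^\infty p^*\le\kappa\int_{-1}^12^s\,ds+\frac\kappa{2\ln2}=\frac{2\kappa}{\ln2}.\qquad∎$$

**Proof of Theorem 4.3.** *Part 1.* Fix $c'<c_*$. We choose coordinates $q_1,\dots,q_d$ in order. Let $v_i$ be the $(d-i)$-dimensional volume of the slice of $\operatorname{int}V$ through $q_1,\dots,q_i$. Thus $v_0=|V|$, and a single point has volume one.

If $v_{i-1}>0$, then by (F1) the next coordinate of a uniform point of the current slice has a density as in Lemma A.5, with $I\subseteq(-1,1)$. The lemma gives a closed interval whose length $t_i\le1$ is a power of two. This interval contains some $q_i\in t_i\mathbb Z$, and
$$t_iv_i\ge c'v_{i-1}.\tag{5}$$
At the end, $q\in V$ and $v_d=1$, so $\prod_it_i\ge c'^{\,d}|V|$. With $b_i=1-\log_2t_i$, this gives $\sum_ib_i\le d(\sigma-\log_2c')$. The left side is an integer, so taking $c'$ close enough to $c_*$ gives $\sum_ib_i\le d(\sigma+\gamma)$.

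*Part 2.* Choose an integer $j$ with $\rho=2^j\ln2\ge d$, and consider the open simplex
$$\Delta=\Big\{z:\ z_i>0,\ \ \rho\sum_iz_i<d\Big\}.$$
Its volume is $(d/\rho)^d/d!\ge(e/\rho)^d/(e\sqrt d)$. Take a convex body $V\subset\Delta$ with at least half this volume, and define $\sigma$ by $|V|=2^{d-\sigma d}$.

A point of $V$ with steps $t_i=2^{1-b_i}$ has $z_i\ge t_i$, so $\rho\sum_it_i<d$. The function $ye^{-y}$ is unimodal and equals $c_*$ at both $\ln2$ and $2\ln2$. Hence $\rho t_ie^{-\rho t_i}\le c_*$ for each $i$. Multiplying gives
$$\prod_it_i\le(c_*e/\rho)^d\le2e\sqrt d\;c_*^d\,|V|.$$
The average bit-width is therefore at least $\sigma+\gamma-\frac1d\log_2(2e\sqrt d)$. The last term tends to zero as $d\to\infty$.

*Part 3.* Assume $\nu\le\frac14$, and put $v_{\min}=2^{-(\sigma+1)d}$. Every closed slice of $V$ has a separation oracle. In polynomial time, the ellipsoid method either certifies that its volume is below $v_{\min}$ or finds a ball inside it (Grötschel et al., 1988). In the second case we can sample it almost uniformly and estimate its volume within a factor $2^{\nu/4}$ (Dyer et al., 1991).

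At step $i$, draw $\mathcal O(\log d)$ points from the current slice. For each point and each power of two $t\in[2^{-d}v_{\min},1]$, take as candidates the two neighbors in $t\mathbb Z$ of its $i$-th coordinate. Discard candidates whose slices are certified to have volume below $v_{\min}$. Keep the candidate maximizing $t$ times the estimated slice volume.

We claim that, with high probability, (5) holds at every step with the constant $2^{-\nu}c_*>\frac14$. By induction, $v_{i-1}\ge4^{-(i-1)}|V|\ge4v_{\min}$. The interval of Lemma A.5 for $c'=2^{-\nu/2}c_*$ has probability at least $\frac14$, so some sample lands in it. One of that sample's two neighbors then lies in the interval as well. The slice there has volume between $v_{\min}$ and $2^d$, so (5) puts its step in the searched range, and it is not discarded. Estimation loses at most a further factor $2^{\nu/2}$, which proves the claim.

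The computation in part 1 now gives average bit-width at most $\sigma+\gamma+\nu$. ∎

### A.6 Proofs for Section 5

**Proof of Proposition 5.1.** Here $d=kn$. Apply Lemma A.1 to the $f_x$ with $\beta=\|u\|_F^2/2$. The resulting random matrix is $W=\mathbf G\Sigma^{1/2}$, where $\mathbf G$ is a standard Gaussian $k\times n$ matrix and
$$\Sigma=\big(I+2d\,\mathbb E_\mu[xx^\top]/\varepsilon\big)^{-1}\preceq I.$$
The lemma gives $k\,x^\top\Sigma x\le\varepsilon$ for every input, so $\Phi(W)\le\|\mathbf G\|_{\rm op}^2/k$. Put $\lambda=1+\sqrt{n/k}$. Since $\mathbb E\|\mathbf G\|_{\rm op}\le\sqrt k+\sqrt n$, we have $\mathbb E\sqrt{\Phi(W)}\le\lambda$. Also $\mathbb E|W_{ij}|\le1$.

Apply Lemma A.3 to the $d+1$ seminorms $\sqrt\Phi/\lambda$ and $|u_{ij}|$, taking the $J$'s to be their ceilings. Each has mean at most $2$, and entropy at most $2$ by (2). Hence $\Pr[W\in4\lambda K]\ge e^{-2(d+1)}$.

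The density of $W$ is at most $1/Z(\mu)$, and $Z(\mu)\ge e^{-9d/8}|K_\mu|$. Thus $(4\lambda)^d|K|\ge e^{-Cd}|K_\mu|$, and Lemma 4.1 completes the proof. ∎

**Proof of Proposition 5.2.** Partition $[-\frac12,\frac12]$ into intervals $I_0,\dots,I_n$ of equal length, labeled so that $0\in I_0$. For $1\le i\le d$ and $1\le j\le n$, let $f_{ij}(u)=2\cdot\mathbf 1[u_i\in I_j]$. Then $K=I_0^d$, so $R_{\rm zs}\ge\log_2(n+1)$ by volume.

Given $\mu$ and $\omega$, coordinate $i$ has two adjacent roundings in $\{-\frac12,0,\frac12\}$. Their errors lie in $[-\frac12,\frac12]$ and differ by $\frac12$, so they fall in different intervals. One of them contributes at most $\sum_j\mu(i,j)$ to $f_\mu$. Choosing it for each $i$ gives $f_\mu(u)\le1$. Hence $R_{\rm data}\le\log_23$. ∎
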